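\documentclass[11pt]{amsart}
\usepackage{amssymb,amsthm,mathtools,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}

\DeclareMathOperator{\Or}{O}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\Un}{U}
\DeclareMathOperator{\SU}{SU}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\Spin}{Spin}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\oGr}{\widetilde{\operatorname{Gr}}}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\WW}{\mathbb{W}}
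\newcommand{\UU}{\mathbb{U}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\Sph}{\mathrm{S}}

\begin{document}
\title{Exact criteria for products of geodesic spheres in Grassmannians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that a product of round spheres $\Sph^{d_1}\times\dots\times\Sph^{d_r}$, with all $d_i\ge2$ and the radii left free, embeds as a totally geodesic submanifold of $\Gr(k,\FF^n)$, $\FF=\RR,\CC,\HH$, if and only if $a_\FF(d_1)+\dots+a_\FF(d_r)\le\min\{k,n-k\}$. Here $a_\FF(d)$ is the least dimension over $\FF$ of a nonzero Clifford module with $d-1$ generators. We also find exact criteria for embedding an open subset of such a product in these Grassmannians, and for embedding the whole product in any simply connected irreducible compact symmetric space of classical type. For $2$-spheres in $\Gr(k,\RR^n)$ with $k\le n/2$, the criteria show that the global bound of Lai, Lim, and Ye is optimal, and they replace the local bound of these authors, which fails in general, by the exact one. Totally geodesic products of $r$ two-spheres in $\Gr(2r,\RR^n)$, $n\ge4r$, are classified by rooted trees.
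\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A totally geodesic submanifold of a symmetric space is determined by one tangent space, but its topology is hard to see there. Curvature does not distinguish a sphere from a projective space, or a product of spheres from its finite quotients. There are thus two questions to ask of a product of spheres: whether a small piece of it fits in a given symmetric space, and whether all of it does.

Lai, Lim, and Ye \cite{LLY} studied both questions for $2$-spheres in a real Grassmannian. They used the \emph{involution model}, which over $\FF=\RR,\CC,\HH$ reads
\begin{equation}\label{eq:inv}
\Gr(k,\FF^n)=\{Q\in\FF^{n\times n}: Q^*=Q,\ Q^2=I,\ \tr(Q)=2k-n\}.
\end{equation}
Assume $k\le n/2$. Their embedding theorem \cite[Theorem~6.5]{LLY} states that $(\Sph^2)^r$ embeds totally geodesically in $\Gr(k,\RR^n)$ if $r\le\lfloor k/2\rfloor$, and that an open subset of it does if $r\le2\lfloor k/2\rfloor\lfloor(n-k)/2\rfloor$.

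Our aim is to replace both statements by necessary and sufficient conditions, valid over all three fields and for every product
\begin{equation}\label{eq:M}
\MM=\Sph^{d_1}\times\dots\times\Sph^{d_r},\qquad d_1,\dots,d_r\ge2.
\end{equation}
Throughout, ``embeds'' means ``embeds isometrically as a totally geodesic submanifold, for some choice of radii.'' The answers involve the dimensions $a_\FF(d)$ of irreducible Clifford modules:
\begin{equation}\label{eq:a}
\begin{array}{c|cccccccc}
d&1&2&3&4&5&6&7&8\\\hline
a_\RR(d)&1&2&4&4&8&8&8&8\\
a_\CC(d)&1&1&2&2&4&4&8&8\\
a_\HH(d)&1&1&1&1&2&4&8&8
\end{array}
\qquad\qquad a_\FF(d+8)=16\,a_\FF(d).
\end{equation}
The following statement combines Theorems~\ref{thm:global} and \ref{thm:local}.

\begin{theorem*}[Embedding products of geodesic spheres]
Let $\MM$ be as in \eqref{eq:M} and $\FF\in\{\RR,\CC,\HH\}$.
\begin{enumerate}[\upshape (a)]
\item $\MM$ embeds in $\Gr(k,\FF^n)$ if and only if $a_\FF(d_1)+\dots+a_\FF(d_r)\le\min\{k,n-k\}$.
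\item A nonempty open subset of $\MM$ embeds in $\Gr(k,\FF^n)$ if and only if the factors can be divided into groups from the following list, with sizes whose sum is entrywise at most $(k,n-k)$:
\begin{itemize}
\item one sphere $\Sph^d$, of size $(1,d)$, $(d,1)$, or $(a_\FF(d),a_\FF(d))$;
\item if $\FF=\RR$, a pair $\Sph^2\times\Sph^2$, of size $(2,2)$;
\item if $\FF=\HH$, a pair $\Sph^2\times\Sph^6$, of size $(4,4)$.
\end{itemize}
\end{enumerate}
\end{theorem*}

The method also answers the global question for every simply connected irreducible compact symmetric space of classical type. Table~\ref{tab} collects the results.

\begin{table}[h]
\footnotesize
\caption{When $\MM$ embeds. Here $1\le k\le n/2$, $A_\FF(s)\coloneqq\sum_{i=1}^r a_\FF(d_i+s)$, $b(3)\coloneqq3$, and $b(d)\coloneqq d+1$ for $d\ne3$.}\label{tab}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}lll}
\textsc{space}&\textsc{necessary and sufficient condition}&\textsc{result}\\\hline
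$\Gr(k,\FF^n)$&$A_\FF(0)\le k$&Theorem~\ref{thm:global}\\
oriented $\oGr(k,\RR^n)$&$A_\RR(0)-a_\RR(d_j)\le\min\{k-1,\,n-k-d_j\}$ for some $j$,&Theorem~\ref{thm:or}\\
&or $A_\RR(0)\le k+2$ and at least two $d_i$ equal $2$&\\
$\SO(n)$, $\SU(n)$, $\Sp(n)$&$A_\FF(1)\le n$ with $\FF=\RR,\CC,\HH$ respectively&Theorem~\ref{thm:classical}\\
$\SO(2n)/\Un(n)$&$A_\RR(2)\le2n$&Theorem~\ref{thm:classical}\\
$\Sp(n)/\Un(n)$&$A_\HH(2)\le n$&Theorem~\ref{thm:classical}\\
$\SU(2n)/\Sp(n)$&$A_\RR(3)\le4n$&Theorem~\ref{thm:classical}\\
$\SU(n)/\SO(n)$&$A_\HH(3)\le n$&Theorem~\ref{thm:classical}\\
$\Spin(n)$, $n\ge3$&$A_\RR(1)-a_\RR(d_j+1)+b(d_j)\le n$ for some $j$,&Theorem~\ref{thm:spin}\\
&or $A_\RR(1)\le n+4$ and at least two $d_i$ are at most $3$&
\end{tabular}
\end{table}

\subsection*{What's new}

The case of one sphere is classical and we claim no novelty for it. Wong \cite{Wong} and Wolf \cite{Wolf} described spheres of mutually isoclinic subspaces by means of Hurwitz matrix equations and Clifford modules; see also Wang \cite{Wang}. Nagano and Sumi \cite{NS} determined the totally geodesic spheres in compact symmetric spaces. Recently Kannaka and Tojo \cite{KT} used Hurwitz--Radon numbers to decide when a homomorphism from $\Spin(d,1)$ to a classical group can send $-1$ to $-I$. This is the noncompact counterpart of Lemma~\ref{lem:odd}.

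In ambient spaces of rank two, all totally geodesic submanifolds are known from the work of Chen and Nagano \cite{CN} and Klein \cite{Klein}. In arbitrary rank, the translation of totally geodesic maps into representations is standard, and Nagatomo \cite{Nagatomo} has classified the totally geodesic immersions of irreducible type into Grassmannians. We use this translation in Section~\ref{sec:zoo}. It does not by itself say how little room a product needs, since several spheres may share one summand of a representation. Lemmas~\ref{lem:match}, \ref{lem:even}, and \ref{lem:several} control this sharing. To our knowledge the resulting criteria, for arbitrary rank and any number of factors, are new, as is the classification by trees in Theorem~\ref{thm:tree}.

In the setting of \cite{LLY}, the criteria show that the global bound $\lfloor k/2\rfloor$ is optimal and that the oriented Grassmannian holds exactly one more $2$-sphere when $n\ge3$. The local statement of \cite{LLY} is incorrect as it stands: it would put an open subset of $(\Sph^2)^4$, of rank four, in $\Gr(2,\RR^6)$, of rank two. The exact local bound is $k$, except that it is $k-1$ when $n=2k$ and $k$ is odd (Corollary~\ref{cor:two}).

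\section{Notations and conventions}\label{sec:note}

We regard $\FF^n$ as a right vector space with its standard Hermitian form and give \eqref{eq:inv} the metric $\operatorname{Re}\tr(XY)$. The geodesics through $Q$ are
\begin{equation}\label{eq:geo}
t\mapsto e^{tY}Qe^{-tY}=e^{2tY}Q,\qquad Y^*=-Y,\quad YQ=-QY.
\end{equation}
The \emph{signature} of a $Q$-invariant subspace is the pair of dimensions of the $(+1)$- and $(-1)$-eigenspaces of $Q$ in it. Thus $\FF^n$ has signature $(k,n-k)$. We allow $k=0$ and $k=n$. Pairs are added and compared entrywise.

The letter $\MM$ always denotes a product \eqref{eq:M}, with factors indexed by $[r]=\{1,\dots,r\}$. We view $\Sph^d$ as the unit sphere of $\RR^{d+1}$, with standard basis $e_0,\dots,e_d$, and set $o=(e_0,\dots,e_0)\in\MM$. For $S\subseteq[r]$, the map $\alpha_S:\MM\to\MM$ negates the coordinates $x_i$ with $i\in S$.

A smooth map $f$ is \emph{geodesic} if $\nabla df=0$, that is, if it takes affinely parameterized geodesics to affinely parameterized, possibly constant, geodesics. On a connected domain such a map is determined by its value and differential at one point. For maps from $\MM$ the notion does not depend on the radii.

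The tangent spaces of the factors are pairwise inequivalent irreducible modules of the holonomy group $\prod_i\SO(d_i)$. So the kernel of $df$ is a sum of some of them, and the metric pulled back by a geodesic immersion is a product of round metrics. Hence $\MM$ embeds in a manifold if and only if it has an injective geodesic immersion into it.

\section{A zoo of geodesic maps}\label{sec:zoo}

This section gathers standard material in the form we need.

\subsection{Clifford systems}

A \emph{Clifford system} on $\FF^N$ is a list $C_0,\dots,C_d$ of pairwise anticommuting Hermitian involutions. If $d\ge1$, then each has signature $(m,m)$ with $N=2m$, and in a suitable orthonormal basis
\begin{equation}\label{eq:normal}
C_0=\begin{bmatrix}I&0\\0&-I\end{bmatrix},\qquad
C_1=\begin{bmatrix}0&I\\I&0\end{bmatrix},\qquad
C_u=\begin{bmatrix}0&-J_u\\J_u&0\end{bmatrix},\quad 2\le u\le d,
\end{equation}
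where the $J_u$ are anticommuting skew-Hermitian matrices with square $-I$. The classification of Clifford modules \cite[Chapter~I, Sections~4--5]{LM} therefore gives the following.

\begin{proposition}[Hurwitz--Radon]\label{prop:HR}
For $d\ge1$, a Clifford system $C_0,\dots,C_d$ exists on $\FF^{2m}$ if and only if the number $a_\FF(d)$ in \eqref{eq:a} divides $m$.
\end{proposition}

Each $a_\FF$ is nondecreasing with values that are powers of two. We also have $a_\CC(d)=2^{\lceil d/2\rceil-1}$ and $a_\RR(d)\ge d$ for all $d$, and $a_\FF(d)>d$ for $d\ge9$.

\subsection{Basic maps}\label{sec:basic}

A Clifford system on $\FF^{2a_\FF(d)}$ gives the injective \emph{Clifford map}
\[
c_d(x)=x_0C_0+\dots+x_dC_d,\qquad x\in\Sph^d,
\]
of signature $(a_\FF(d),a_\FF(d))$. For orthonormal $x,x'$ we have $c_d(x\cos t+x'\sin t)=e^{tc_d(x')c_d(x)}c_d(x)$, which has the form \eqref{eq:geo}. So $c_d$ is geodesic.

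The \emph{reflection map}
\[
h_d(x)=2xx^\tp-I,\qquad x\in\Sph^d,
\]
has signature $(1,d)$, and $-h_d$ has signature $(d,1)$. Both are geodesic: take $Y=x'x^\tp-xx'^\tp$ in \eqref{eq:geo}.

Suppose $J(x)$ and $J'(y)$ are commuting skew-Hermitian matrices, linear in $x$ and $y$ respectively, with $J(x)^2=-\lVert x\rVert^2I$ and $J'(y)^2=-\lVert y\rVert^2I$. For orthonormal $x,x'$ we have $J(x\cos t+x'\sin t)=e^{-tJ(x')J(x)}J(x)$, and likewise for $J'$. By \eqref{eq:geo}, the map $(x,y)\mapsto J(x)J'(y)$ is geodesic on the product of the unit spheres. We need two such \emph{pair maps}. Identify $\Sph^2$ and $\Sph^6$ with the unit imaginary quaternions and octonions, and $\RR^4$ with $\HH$. The maps are
\begin{align*}
\mu&:\Sph^2\times\Sph^2\to\Gr(2,\RR^4),&\mu(x,y)v&=xvy,\\
\nu&:\Sph^2\times\Sph^6\to\Gr(4,\HH^8),&\nu(x,y)&=(xI_8)\,\ell(y),
\end{align*}
where $\ell(y)\in\RR^{8\times8}$ is the matrix of left multiplication by $y$ on the octonions.

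All these maps are immersions. Block diagonal sums of geodesic maps, including the constant maps $\pm I$, are again geodesic.

\subsection{Representations}

The simply connected group $G=G_1\times\dots\times G_r$, $G_i=\Spin(d_i+1)$, acts transitively on $\MM$, and the stabilizer of $o$ is connected. Let $L^i_{uv}=e_ve_u^\tp-e_ue_v^\tp$, regarded in the Lie algebra of $G_i$. Let $\mathfrak p$ be the span of all $L^i_{0v}$. The Lie algebra of $G$ is $[\mathfrak p,\mathfrak p]\oplus\mathfrak p$, and the first summand is that of the stabilizer.

\begin{proposition}[Equivariance]\label{prop:rep}
A geodesic map from a connected open neighborhood of $o$ to $\Gr(k,\FF^n)$ extends to a geodesic map $f$ on $\MM$. If $Q=f(o)$, there is a unique unitary representation $\rho$ of $G$ on $\FF^n$ such that $d\rho(\mathfrak p)$ anticommutes with $Q$ and
\begin{equation}\label{eq:equiv}
f(gx)=\rho(g)f(x)\rho(g)^{-1},\qquad f(\exp(X)o)=\rho(\exp 2X)\,Q
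\end{equation}
for all $g\in G$, $x\in\MM$, $X\in\mathfrak p$.
\end{proposition}

\begin{proof}
Using the group actions, identify the tangent space at $o$ with $\mathfrak p$, and that at $Q$ with the skew-Hermitian matrices anticommuting with $Q$. Both curvature tensors are then $-[[X,Y],Z]$ \cite[Chapter~IV, Theorem~4.2]{Helgason}. The differential $\varphi$ of the given map intertwines them, so $\varphi[[X,Y],Z]=[[\varphi X,\varphi Y],\varphi Z]$.

Set $\varphi(\sum_j[X_j,Y_j])=\sum_j[\varphi X_j,\varphi Y_j]$. This is well defined. Indeed, if $\sum_j[X_j,Y_j]=0$, then $H=\sum_j[\varphi X_j,\varphi Y_j]$ commutes with $\varphi(\mathfrak p)$, whence $\lVert H\rVert^2=\sum_j\langle[H,\varphi X_j],\varphi Y_j\rangle=0$. By the Jacobi identity $\varphi$ is a homomorphism of Lie algebras, and it integrates to a representation $\rho$.

The stabilizer of $o$ is connected and so fixes $Q$. Thus $f(go)=\rho(g)Q\rho(g)^{-1}$ is well defined. By \eqref{eq:geo} it is geodesic and satisfies \eqref{eq:equiv}. It has the prescribed value and differential at $o$, so it extends the given map. Uniqueness holds because $\mathfrak p$ generates the Lie algebra.
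\end{proof}

Fix a geodesic map $f:\MM\to\Gr(k,\FF^n)$ with its $Q$ and $\rho$. Let $z_i$ generate the kernel of $G_i\to\SO(d_i+1)$, and put
\[
Z_i=\rho(z_i),\qquad Z_S=\prod_{i\in S}Z_i,\qquad E^i_{uv}=\rho(\exp\pi L^i_{uv}),\quad u\ne v.
\]
The $Z_i$ are involutions commuting with $\rho(G)$ and $Q$. In the Clifford algebra, $z_i=-1$ and $\exp\pi L^i_{uv}=\pm e_ue_v$. Therefore, for distinct $u,v,w$,
\begin{equation}\label{eq:E}
(E^i_{uv})^2=Z_i,\qquad E^i_{uv}E^i_{uw}=Z_iE^i_{uw}E^i_{uv}.
\end{equation}
Two of the $E$'s commute if they belong to different factors or have disjoint subscripts. Also $E^i_{uv}$ commutes with $Q$ for $u,v\ge1$, while $QE^i_{0v}Q=(E^i_{0v})^{-1}=Z_iE^i_{0v}$.

Let $R^i_v$ be the value of $f$ at the point obtained from $o$ by changing the $i$th coordinate to $e_v$. By \eqref{eq:equiv}, $R^i_0=Q$ and $R^i_v=E^i_{0v}Q$ for $v\ge1$. The relations above give
\begin{equation}\label{eq:R}
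R^i_uR^i_v=Z_iR^i_vR^i_u,\qquad 0\le u<v\le d_i.
\end{equation}

A subspace is \emph{invariant} if it is preserved by all $f(x)$. Since $\exp\mathfrak p$ generates $G$, this is the same as being preserved by $\rho(G)$ and $Q$. Restricting $f$ to an invariant subspace, or to a subproduct through $o$, gives a geodesic map whose representation is the restriction of $\rho$. A \emph{block} is a minimal nonzero invariant subspace. Every invariant subspace is an orthogonal sum of blocks.

On a nonzero invariant subspace, we call the factor $i$ \emph{odd} if $Z_i=-I$, \emph{even} if $Z_i=I$, and \emph{active} if $G_i$ acts nontrivially. On a block every factor is odd or even. Odd factors are active, and $f$ is an immersion if and only if every factor is active on $\FF^n$.

\section{Global embeddings in the Grassmannian}\label{sec:global}

We first show that injectivity is decided by the matrices $Z_S$ alone.

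\begin{lemma}[Fibers]\label{lem:fiber}
We have $f(\alpha_Sx)=Z_Sf(x)$ for all $S$ and $x$. If $f$ is an immersion, then $f(x)=f(y)$ if and only if $y=\alpha_Sx$ for some $S$ with $Z_S=I$.
\end{lemma}

\begin{proof}
By equivariance it suffices to treat $x=o$. For the first claim take $X=\pi\sum_{i\in S}L^i_{01}$ in \eqref{eq:equiv}. If $f$ is an immersion, then $f^{-1}(Q)$ is discrete. It is preserved by the connected stabilizer of $o$, so its points are fixed by $\prod_i\SO(d_i)$. The only such points are the $\alpha_So$.
\end{proof}

\begin{lemma}[Odd factors]\label{lem:odd}
If $i$ is odd on an invariant subspace $\VV$, then $R^i_0,\dots,R^i_{d_i}$ is a Clifford system on $\VV$. Hence $\VV$ has signature $(m,m)$ with $m$ divisible by $a_\FF(d_i)$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:R} and Proposition~\ref{prop:HR}.
\end{proof}

Several factors may be odd on the same block. Injectivity nevertheless allows us to assign each factor a block of its own.

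\begin{lemma}[Matching]\label{lem:match}
Let $\VV=\VV_1\oplus\dots\oplus\VV_t$ be an orthogonal sum of nonzero invariant subspaces, on each of which every factor is odd or even. Let $T\subseteq[r]$, and suppose $Z_S\ne I$ on $\VV$ for every nonempty $S\subseteq T$. Then there is an injection $\iota:T\to[t]$ with $i$ odd on $\VV_{\iota(i)}$. In particular, both entries of the signature of $\VV$ are at least $\sum_{i\in T}a_\FF(d_i)$.
\end{lemma}

\begin{proof}
Form the $T\times[t]$ matrix over $\mathbb Z/2$ whose $(i,j)$ entry is $1$ exactly when $i$ is odd on $\VV_j$. The hypothesis says that its rows are linearly independent. So it has a nonzero minor of order $\lvert T\rvert$, and a nonzero term in the expansion of this minor gives $\iota$. The last claim follows from Lemma~\ref{lem:odd}.
\end{proof}

\begin{theorem}[Global embeddings]\label{thm:global}
The product $\MM$ embeds in $\Gr(k,\FF^n)$ if and only if
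\[
a_\FF(d_1)+\dots+a_\FF(d_r)\le\min\{k,n-k\}.
\]
\end{theorem}

\begin{proof}
If $f$ is injective, then $Z_S\ne I$ for all $S\ne\varnothing$ by Lemma~\ref{lem:fiber}. Apply Lemma~\ref{lem:match} to a decomposition of $\FF^n$ into blocks, with $T=[r]$. Conversely, if the sum $A$ on the left satisfies the inequality, then
\[
x\mapsto\diag\bigl(c_{d_1}(x_1),\dots,c_{d_r}(x_r),I_{k-A},-I_{n-k-A}\bigr)
\]
is an injective geodesic immersion.
\end{proof}

\section{Local embeddings in the Grassmannian}\label{sec:local}

We say that $T\subseteq[r]$ \emph{packs into} $(p,q)$ if it can be partitioned into parts of the following kinds, with sizes whose sum is at most $(p,q)$:
\begin{itemize}
\item a single factor of dimension $d$, of size $(1,d)$, $(d,1)$, or $(a_\FF(d),a_\FF(d))$;
\item if $\FF=\RR$, two factors of dimension $2$, of size $(2,2)$;
\item if $\FF=\HH$, two factors of dimensions $2$ and $6$, of size $(4,4)$.
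\end{itemize}
These sizes are the signatures of the maps in Section~\ref{sec:basic}. If $T$ packs into $(p,q)$, so does every subset of $T$, since $(a_\FF(d),a_\FF(d))$ for either member of a pair is at most the size of the pair.

We must show that no other geodesic map saves room. Even factors and odd factors need different arguments.

\begin{lemma}[Even factors]\label{lem:even}
Let $i$ be even and active on an invariant subspace $\VV$, and let $d=d_i$. For $\Lambda\subseteq\{0,\dots,d\}$, let $\WW_\Lambda\subseteq\VV$ be the subspace on which $R^i_v=-I$ for $v\in\Lambda$ and $R^i_v=I$ for $v\notin\Lambda$. There is an $s\in\{1,\dots,d\}$ such that the following hold.
\begin{enumerate}[\upshape (a)]
\item The spaces $\WW_\Lambda$ with $\lvert\Lambda\rvert=s$ have the same positive dimension.
\item The signature of $\VV$ is at least $(1,d)$ or at least $(d,1)$.
\item The spaces $\UU_\Lambda=\WW_\Lambda\oplus\WW_{\Lambda^c}$ with $\lvert\Lambda\rvert=s$ are preserved by $Q$ and by $\rho(G_j)$ for $j\ne i$. Any two are equal or orthogonal. There are at least $d+1$ distinct ones, unless $(d,s)=(3,2)$, when there are three.
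\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:R} the $R^i_v$ commute on $\VV$, so $\VV=\bigoplus_\Lambda\WW_\Lambda$. Every permutation of $e_0,\dots,e_d$ is realized up to signs in $\SO(d+1)$, and the signs do not affect $f$ on $\VV$. By equivariance, $\dim\WW_\Lambda$ depends only on $\lvert\Lambda\rvert$. Lemma~\ref{lem:fiber}, applied to the restriction to $\VV$ and to the $i$th factor, shows that $R^i_0\ne R^i_1$ on $\VV$. So $\WW_\Lambda\ne0$ for some $\Lambda$ with $1\le\lvert\Lambda\rvert\le d$. This proves (a).

Sorting the sets $\Lambda$ by whether they contain $0$ shows that the signature is at least $\bigl(\binom ds,\binom d{s-1}\bigr)$. Both entries are positive, and one of $s,s-1$ lies between $1$ and $d-1$. This proves (b).

The $\UU_\Lambda$ are joint eigenspaces of the operators $E^i_{0v}=R^i_vR^i_0$, which commute on $\VV$ with $Q$ and with $\rho(G_j)$, $j\ne i$. Their number is $\binom{d+1}s\ge d+1$ if $2s\ne d+1$. Otherwise it is $\frac12\binom{2s}s$, which equals $3$ for $s=2$ and is at least $2s$ for $s\ge3$.
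\end{proof}

\begin{lemma}[Several odd factors]\label{lem:several}
If every factor is odd on $\FF^n$, $n>0$, then $[r]$ packs into $(k,n-k)$.
\end{lemma}

\begin{proof}
Order the factors so that $d_1\ge\dots\ge d_r$, and put $a=a_\FF(d_1)$. By Lemma~\ref{lem:odd} the signature is $(m,m)$ with $a\mid m$. If $m\ge ra$, the sizes $(a_\FF(d_i),a_\FF(d_i))$ give a packing. Assume then that $m<ra$, so $r\ge2$. The immersion $f$ takes an $r$-dimensional flat to a flat in a space of rank $m$, so $r\le m$ and $a>1$. In particular $d_1\ge5$ if $\FF=\HH$.

Let $\varepsilon=1$ for $\FF=\RR,\CC$ and $\varepsilon=2$ for $\FF=\HH$. We claim that for each $j$,
\begin{equation}\label{eq:tensor}
\varepsilon m\ge a_\CC(d_j)\prod_{i\ne j}2^{\lfloor d_i/2\rfloor}.
\end{equation}
Complexify if $\FF=\RR$ and restrict scalars if $\FF=\HH$, so that all operators act on $\CC^{2\varepsilon m}$. Recall that $2l$ pairwise anticommuting complex operators with squares $\pm I$ generate a full matrix algebra of order $2^l$. For $i\ne j$, apply this to the $E^i_{0v}$ with $1\le v\le2\lfloor d_i/2\rfloor$, and let $\Omega_i$ be their product. Both $Q$ and $\Omega_i$ anticommute with each of these operators. Hence $Q'=Q\prod_{i\ne j}\Omega_i$ commutes with all of them. Moreover $Q'$ has square $\pm I$ and anticommutes with every $E^j_{0v}$. So any $2\lceil d_j/2\rceil$ of the operators $Q',E^j_{01},\dots,E^j_{0d_j}$ generate a full matrix algebra of order $2a_\CC(d_j)$. We now have $r$ mutually commuting full matrix algebras containing $I$. The product of their orders divides $2\varepsilon m$, proving \eqref{eq:tensor}.

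Put $l=\sum_{i\ge2}\lfloor d_i/2\rfloor\ge r-1$. If $\FF=\CC$, or if $\FF=\HH$ and $d_1=5$, then $\varepsilon a=a_\CC(d_1)$. In these cases \eqref{eq:tensor} gives $m\ge2^la\ge ra$, contrary to assumption. Thus either $\FF=\RR$, or $\FF=\HH$ and $d_1\ge6$. By \eqref{eq:a} we always have $\varepsilon a\le2a_\CC(d_1)$, so $m\ge2^{l-1}a$ and $2^{l-1}<r$. This forces $r\in\{2,3\}$ and $l=r-1$. In particular $d_i\le3$ for $i\ge2$.

Suppose $r=3$, so that $m\ge2a$. If $d_1=2$, then $\FF=\RR$, and a pair and a single factor, each of size $(2,2)$, give a packing. Otherwise $a\ge4$, and $(a,a)+(1,d_2)+(d_3,1)\le(2a,2a)$.

Suppose $r=2$, so that $m=a$. We show that $4\nmid d_1$. Otherwise $\Theta=R^1_0R^1_1\cdots R^1_{d_1}$ is an involution commuting with every $R^1_v$. Its eigenspaces carry Clifford systems, so $\Theta=\pm I$ by Proposition~\ref{prop:HR}. But $E^2_{01}$ anticommutes with each of the $d_1+1$ factors of $\Theta$, hence with $\Theta$, which is impossible.

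If $a>d_1$, then $(d_1,1)+(1,d_2)\le(a,a)$ is a packing. By \eqref{eq:a}, the only cases left are $(\FF,d_1)=(\RR,2)$ and $(\HH,6)$. In the first, the two factors form a pair of size $(2,2)=(m,m)$. In the second, $m=4$, and \eqref{eq:tensor} with $j=2$ reads $8\ge8a_\CC(d_2)$. So $d_2=2$, and the factors form a pair of size $(4,4)$.
\end{proof}

\begin{theorem}[Local embeddings]\label{thm:local}
The following are equivalent.
\begin{enumerate}[\upshape (a)]
\item A nonempty open subset of $\MM$ embeds in $\Gr(k,\FF^n)$.
\item There is a geodesic immersion $\MM\to\Gr(k,\FF^n)$.
\item The set $[r]$ packs into $(k,n-k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In (a) we may take the subset to be a connected neighborhood of $o$. The extension in Proposition~\ref{prop:rep} has constant rank, so (a) implies (b). The converse is clear. Given (c), a block diagonal sum of basic maps and constants gives (b).

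For the remaining implication we prove, by induction on $n$, that for every geodesic map from any product \eqref{eq:M} to $\Gr(k,\FF^n)$, the set of active factors packs into $(k,n-k)$. This is trivial if no factor is active.

If $\FF^n$ is an orthogonal sum of two nonzero invariant subspaces, each active factor is active on one of them. Take the two packings given by induction and delete repeated factors. We may therefore assume that $\FF^n$ is a block and, after discarding inactive factors, that all factors are active. If all are odd, Lemma~\ref{lem:several} applies.

Otherwise let factor $1$ be even, and put $d=d_1$. If $r=1$, use Lemma~\ref{lem:even}(b). Let $r\ge2$ and consider the spaces $\UU_\Lambda$ of Lemma~\ref{lem:even}(c). For $j\ge2$, the vectors fixed by $\rho(G_j)$ form a proper invariant subspace, since $Q$ and $\rho(G)$ normalize $\rho(G_j)$. That subspace is therefore zero. So when we fix $x_1=e_0$ and restrict $f$ to $\UU_\Lambda$, all the factors $2,\dots,r$ remain active. By induction they pack into the signature of each $\UU_\Lambda$. In particular each such signature is at least $(1,1)$.

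Use one $\UU_\Lambda$ for the factors $2,\dots,r$. If there are at least $d$ others, their signatures add up to at least $(d,d)$, which leaves room for factor $1$.

In the remaining case $(d,s)=(3,2)$ there are two others, each of signature $(w,w)$ with $w=\dim\WW_\Lambda$. We have $w\ge a_\FF(2)$. This is trivial over $\CC$ and $\HH$, and over $\RR$ it holds because factor $2$ packs into $(w,w)$ and every size has an entry at least $2$. Thus $2w\ge2a_\FF(2)\ge a_\FF(3)$, and again there is room for factor $1$.
\end{proof}

\section{Geometric insights from these criteria}\label{sec:insight}

We return to the setting of \cite{LLY}.

\begin{corollary}[Products of $2$-spheres]\label{cor:two}
Let $1\le k\le n/2$.
\begin{enumerate}[\upshape (a)]
\item $(\Sph^2)^r$ embeds in $\Gr(k,\RR^n)$ if and only if $r\le\lfloor k/2\rfloor$.
\item A nonempty open subset of $(\Sph^2)^r$ embeds in $\Gr(k,\RR^n)$ if and only if $r\le k$ and $2\lceil r/2\rceil\le n-k$.
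\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is Theorem~\ref{thm:global}. For (b), every packing has total size at least $(r,r)$, with equality only if it consists of pairs. As $k\le n-k$, the conditions are necessary. Conversely, $\lfloor r/2\rfloor$ pairs and at most one single factor of size $(1,2)$ have total size $(r,2\lceil r/2\rceil)$.
\end{proof}

The bound $2\lfloor k/2\rfloor\lfloor(n-k)/2\rfloor$ in \cite[Theorem~6.5(b)]{LLY} exceeds $k$ whenever $k\ge2$ and $n-k\ge4$. The construction there cuts a tangent vector into $2\times2$ submatrices. Two of these in the same rows or columns give orthogonal tangent directions that need not commute, so they are not tangent to a Riemannian product.

The embedding in \cite[Theorem~6.5(a)]{LLY} has the largest possible number of factors, but it is far from unique. Let $\tau$ be a tree on the vertices $0,1,\dots,r$, rooted at $0$, and let $p(i)$ be the parent of $i$. For $n\ge4r$, fix $x_0=\mathbf i\in\Sph^2$ and define
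\[
f_\tau:(\Sph^2)^r\to\Gr(2r,\RR^n),\qquad
f_\tau(x_1,\dots,x_r)=\diag\bigl(\mu(x_{p(1)},x_1),\dots,\mu(x_{p(r)},x_r),-I_{n-4r}\bigr).
\]

\begin{theorem}[Extremal embeddings and rooted trees]\label{thm:tree}
Let $n\ge4r$. The assignment $\tau\mapsto\operatorname{im}(f_\tau)$ is a bijection from isomorphism classes of rooted trees on $r+1$ vertices to $\Or(n)$-congruence classes of totally geodesic submanifolds of $\Gr(2r,\RR^n)$ isometric to a product of $r$ round $2$-spheres. The factor at a nonroot vertex of degree $\delta$ has curvature $1/(4\delta)$.
\end{theorem}

\begin{proof}
The map $f_\tau$ is a geodesic immersion. It is injective because $x_{p(i)}$ and $\mu(x_{p(i)},x_i)$ determine $x_i$. The map $\mu$ pulls the metric back to four times the unit metric on each factor, which gives the curvatures.

Let $f$ be any injective geodesic immersion. By Lemmas~\ref{lem:fiber}--\ref{lem:match}, there are $r$ orthogonal blocks, each with an odd factor and of signature $(m_i,m_i)$ with $m_i\ge2$. Since $k=2r$, all $m_i$ equal $2$, and $f=-I$ on the orthogonal complement.

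The map $\mu$ is a geodesic immersion between compact connected $4$-manifolds, hence a covering. So on each of these blocks $f=\mu(\phi,\psi)$ for geodesic maps $\phi,\psi:(\Sph^2)^r\to\Sph^2$. The kernel of $d\phi$ is a sum of tangent spaces of factors and omits at most one. Thus $\phi$ is constant or an isometry in one variable, and likewise for $\psi$. We may write $\phi(x)=Bx_u$ and $\psi(x)=B'x_v$ with $B,B'\in\Or(3)$ and $u,v\in\{0,\dots,r\}$. Since some factor is odd on the block, $u\ne v$.

The $r$ pairs $\{u,v\}$ are the edges of a multigraph on $\{0,\dots,r\}$. A component $S$ not containing $0$ would give $f\circ\alpha_S=f$. So the multigraph is connected, and is therefore a tree $\tau$.

Conjugation by left and right multiplications by unit quaternions rotates the two arguments of $\mu$ independently. Conjugation by the map $q\mapsto\bar q$ exchanges them. So $f$ is conjugate to a map with blocks $\pm\mu(x_{p(i)},x_i)$. Replacing $x_i$ by $\pm x_i$, from the root outward, removes the signs. Hence $\operatorname{im}(f)$ is congruent to $\operatorname{im}(f_\tau)$.

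Isomorphic rooted trees clearly give congruent images. Conversely, a congruence between two images permutes the sphere factors, by uniqueness of the de Rham decomposition. By Lemma~\ref{lem:fiber} it conjugates the matrices $Z_i$ of one map to those of the other according to this permutation. Apart from their common fixed space, the joint eigenspaces of the $Z_i$ correspond to the edges, with $Z_i=-I$ exactly at the nonroot endpoints. The permutation is thus an isomorphism of rooted trees.
\end{proof}

For $r=1,\dots,6$ there are $1,2,4,9,20,48$ classes. The embedding of \cite{LLY} corresponds to the star rooted at its center.

Our last observation explains why the local criterion is less explicit than the global one.

\begin{corollary}[Complexity]
Given $d_1,\dots,d_r,k,n$ in binary, it is NP-complete to decide whether a nonempty open subset of $\MM$ embeds in $\Gr(k,\RR^n)$.
\end{corollary}

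\begin{proof}
As $a_\RR(d)\ge d$, the sizes $(a_\RR(d),a_\RR(d))$ are never needed, and a packing without them is a certificate. Given positive integers $w_1,\dots,w_r$, put $d_i=2w_i+1$ and $k=n-k=r+\sum_iw_i$. Then $\sum_i(d_i+1)=n$. So a packing exists if and only if $r+2\sum_{i\in T}w_i=k$ for some $T\subseteq[r]$. This is the NP-complete partition problem \cite{Karp}.
\end{proof}

\section{Other classical spaces}\label{sec:other}

\subsection{Oriented Grassmannians}

Since $\MM$ is simply connected, geodesic immersions into the double cover $\oGr(k,\RR^n)$ are the lifts $\tilde f$ of geodesic immersions $f$ into $\Gr(k,\RR^n)$. For $S$ with $Z_S=I$, put
\[
X_S=\sum_{i\in S}L^i_{01},\qquad E_S=\rho(\exp\pi X_S)=\prod_{i\in S}E^i_{01},\qquad
\DD_S=\{v:Qv=v,\ E_Sv=-v\}.
\]
Then $E_S$ is an involution commuting with $Q$. The path $f(\exp(tX_S)o)$ lifts to $\rho(\exp tX_S)\tilde f(o)$, so $\tilde f(\alpha_So)=E_S\tilde f(o)$. This differs from $\tilde f(o)$ exactly when $\dim\DD_S$ is odd. The two lifts $\tilde f\circ\alpha_S$ and $\tilde f$ agree everywhere or nowhere. By Lemma~\ref{lem:fiber}, $\tilde f$ is therefore injective if and only if either $f$ is injective, or there is exactly one nonempty $S$ with $Z_S=I$ and its $\DD_S$ has odd dimension.

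\begin{theorem}[Oriented Grassmannians]\label{thm:or}
Let $1\le k\le n/2$, $A=\sum_ia_\RR(d_i)$, and $B_j=A-a_\RR(d_j)$. Then $\MM$ embeds in $\oGr(k,\RR^n)$ if and only if at least one of the following holds:
\begin{enumerate}[\upshape (a)]
\item $(B_j+1,B_j+d_j)\le(k,n-k)$ for some $j$;
\item at least two $d_i$ equal $2$, and $A-2\le k$.
\end{enumerate}
In particular, for $n\ge3$, $(\Sph^2)^r$ embeds if and only if $r\le\lfloor k/2\rfloor+1$.
\end{theorem}

\begin{proof}
In case (a), use $h_{d_j}$ for factor $j$, Clifford maps for the other factors, and constants to fill out the signature. The only nonempty $S$ with $Z_S=I$ is $\{j\}$, and $\DD_S$ is the line spanned by $e_0$ in the summand of $h_{d_j}$.

In case (b), use $\mu$ for two factors of dimension $2$ instead. These two factors form the only such $S$. With $e_0=\mathbf i$ and $e_1=\mathbf j$, we have $Qv=\mathbf iv\mathbf i$ and $E_Sv=-\mathbf kv\mathbf k$ on the summand of $\mu$, so $\DD_S=\RR\mathbf j$. In both cases the lift is injective.

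Conversely, suppose $\tilde f$ is injective. If $f$ is injective, then $A\le k$, and (a) follows from $a_\RR(d_j)\ge d_j$. Otherwise let $S$ be the unique nonempty set with $Z_S=I$, and decompose $\RR^n$ into blocks. The space $\DD_S$ is the sum of its intersections with them, so $\DD_S\cap\VV$ has odd dimension for some block $\VV$. Let $O$ be the set of factors odd on $\VV$.

Suppose $O=\varnothing$. As $E_S\ne I$ on $\VV$, some $j\in S$ is active on $\VV$. By Lemma~\ref{lem:even}, $\VV$ has signature at least $(1,d_j)$ or $(d_j,1)$. For nonempty $S'\subseteq[r]\setminus\{j\}$, the matrix $Z_{S'}$ is not the identity but is trivial on $\VV$. So Lemma~\ref{lem:match} applies to $\VV^\perp$, which has signature at least $(B_j,B_j)$. Adding the signatures and using $k\le n-k$ gives (a).

Suppose $O\ne\varnothing$, and let $i\in O$. If $i\notin S$, put $J=E^i_{12}$. If $i\in S$ and $d_i\ge3$, put $J=E^i_{23}$. In either case $J$ commutes with $Q$ and $E_S$, and $J^2=-I$ on $\VV$. This would make $\dim(\DD_S\cap\VV)$ even. Hence $O\subseteq S$ and $d_i=2$ for all $i\in O$. Since $Z_S=I$, the set $O$ has even cardinality, so it has at least two elements. Choose $j\in O$. Lemma~\ref{lem:match}, applied to $\RR^n$ with $T=[r]\setminus\{j\}$, gives $k\ge B_j=A-2$. This is (b).
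\end{proof}

\subsection{Groups and spaces of complex structures}

We use the matrix models from Milnor's account of Bott periodicity \cite[Section~24]{Milnor}. Let $s\in\{1,2,3\}$, with $s=1$ if $\FF=\CC$, and let $a_\FF(s)$ divide $N$. Take a Clifford system $P_1,\dots,P_s$ of signature $(N,N)$ on $\FF^{2N}$. It is conjugate to the first $s$ matrices in \eqref{eq:normal}. It is unique up to conjugation, since all skew-Hermitian $J$ with $J^2=-I$ are unitarily conjugate over $\RR$ or $\HH$. Put
\[
\mathcal C_s(\FF,N)=\{Q\in\Gr(N,\FF^{2N}):QP_l=-P_lQ\text{ for }l=1,\dots,s\}.
\]
This is the fixed set of the isometries $Q\mapsto-P_lQP_l$, so it is totally geodesic. Its elements are the matrices $\begin{bsmallmatrix}0&U^*\\U&0\end{bsmallmatrix}$ with $U$ unitary, subject to $U^2=-I$ if $s\ge2$ and also to $UJ_2=-J_2U$ if $s=3$. Its connected components are as follows:
\[
\begin{array}{c|ccc}
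&s=1&s=2&s=3\\\hline
\RR&\SO(N)&\SO(N)/\Un(N/2)&\Un(N/2)/\Sp(N/4)\\
\CC&\Un(N)&&\\
\HH&\Sp(N)&\Sp(N)/\Un(N)&\Un(N)/\Or(N)
\end{array}
\]

\begin{theorem}[Classical spaces]\label{thm:classical}
For $\FF,s,N$ as above, $\MM$ embeds in $\mathcal C_s(\FF,N)$ if and only if $\sum_ia_\FF(d_i+s)\le N$. The criterion is unchanged when $\Un(n)$, $\Un(2n)/\Sp(n)$, $\Un(n)/\Or(n)$ are replaced by $\SU(n)$, $\SU(2n)/\Sp(n)$, $\SU(n)/\SO(n)$.
\end{theorem}

\begin{proof}
Let $f$ be an embedding. Each $P_l$ commutes with all $f(x)Q$, hence with $\rho(G)$. Decompose $\FF^{2N}$ orthogonally into minimal nonzero subspaces preserved by all $f(x)$ and all $P_l$. On each of them every $Z_i$ is $\pm I$. If $i$ is odd on one, then $R^i_0,\dots,R^i_{d_i},P_1,\dots,P_s$ is a Clifford system there, so its dimension is at least $2a_\FF(d_i+s)$. The injection in Lemma~\ref{lem:match} now gives the inequality.

Conversely, for each $i$ take a Clifford system with $d_i+s+1$ members on $\FF^{2a_\FF(d_i+s)}$. Use $d_i+1$ of them to map $\Sph^{d_i}$ by the formula for $c_{d_i}$, and use the rest as $P_1,\dots,P_s$. The number $N'=N-\sum_ia_\FF(d_i+s)$ is divisible by $a_\FF(s)$. So $\FF^{2N'}$ carries a Clifford system with $s+1$ members, which supplies a constant summand and its $P_l$. The block diagonal sum is an embedding.

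Finally, $G$ is connected and semisimple. So the orbit $f(\MM)$ lies in an orbit of the commutator subgroup of the unitary centralizer of $P_1,\dots,P_s$. In the three cases named, these orbits are totally geodesic copies of $\SU(n)$, $\SU(2n)/\Sp(n)$, and $\SU(n)/\SO(n)$.
\end{proof}

\subsection{Spin groups}

Recall that $b(3)=3$ and $b(d)=d+1$ otherwise.

\begin{theorem}[Spin groups]\label{thm:spin}
Let $n\ge3$, $A=\sum_ia_\RR(d_i+1)$, and $B_j=A-a_\RR(d_j+1)$. Then $\MM$ embeds in $\Spin(n)$ if and only if at least one of the following holds:
\begin{enumerate}[\upshape (a)]
\item $B_j+b(d_j)\le n$ for some $j$;
\item at least two $d_i$ are at most $3$, and $A-4\le n$.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (a), map the $j$th factor to $\SO(b(d_j))$. If $d_j=3$, use the covering $\Sph^3\to\SO(3)$. Otherwise use $x\mapsto h_{d_j}(x)h_{d_j}(e_0)$, which takes a half great circle from $e_0$ to a full rotation of a plane. In case (b), map two factors to $\SO(4)$ by restricting the covering $\Sph^3\times\Sph^3\to\SO(4)$ to a product of great subspheres. Each of these geodesic immersions is two-to-one and has an injective lift to the spin group. Embed the remaining factors by Theorem~\ref{thm:classical} and take the block diagonal sum. Since $\SO(m)\subseteq\SO(n)$ induces an isomorphism of fundamental groups for $m\ge3$, the lift to $\Spin(n)$ is injective.

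Conversely, an embedding in $\Spin(n)$ gives a geodesic immersion $f$ into $\SO(n)\subseteq\mathcal C_1(\RR,n)$ that is at most two-to-one. If $f$ is injective, then $A\le n$, and (a) follows from $a_\RR(d+1)\ge b(d)$. Otherwise there is a unique nonempty $S$ with $Z_S=I$.

After a translation, $Q=\begin{bsmallmatrix}0&I\\I&0\end{bsmallmatrix}$ and $P_1=\diag(I,-I)$. Then $d\rho(X_S)=\diag(-Y,Y)$ with $Y$ skew-symmetric. The path $\exp(tX_S)o$, $0\le t\le\pi$, maps to the loop $e^{2tY}$, which must be noncontractible in $\SO(n)$. So the rotation numbers of $Y$ are integers with odd sum. As $\DD_S=\{(v,v):e^{\pi Y}v=-v\}$, this says that $\dim\DD_S\equiv2\pmod4$.

Decompose $\RR^{2n}$ as in the proof of Theorem~\ref{thm:classical}. Each summand has the form $\WW\oplus\WW$ with $\WW$ preserved by $Y$, so it meets $\DD_S$ in even dimension. Hence $\dim(\DD_S\cap\VV)\equiv2\pmod4$ for some summand $\VV$. Let $O$ be the set of factors odd on $\VV$.

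Suppose $O=\varnothing$. Some $j\in S$ is active on $\VV$. In the notation of Lemma~\ref{lem:even}, $P_1$ exchanges $\WW_\Lambda$ and $\WW_{\Lambda^c}$. So each $\UU_\Lambda$ has dimension at least $2$, and $\dim\VV\ge2b(d_j)$. As in Theorem~\ref{thm:or}, Lemma~\ref{lem:match} applies to $\VV^\perp$ with $T=[r]\setminus\{j\}$. The dimension bound in the proof of Theorem~\ref{thm:classical} then gives $\dim\VV^\perp\ge2B_j$. This proves (a).

Suppose $O\ne\varnothing$, and let $i\in O$. If $i\notin S$, then $R^i_0,\dots,R^i_{d_i},P_1$ is a Clifford system on the $(-1)$-eigenspace of $E_S$ in $\VV$. So $\dim(\DD_S\cap\VV)$ is divisible by $a_\RR(d_i+1)$, hence by $4$. If $i\in S$ and $d_i\ge4$, then $E^i_{23}$ and $E^i_{24}$ are anticommuting complex structures on $\DD_S\cap\VV$ by \eqref{eq:E}, and its dimension is again divisible by $4$. Both cases are impossible. Hence $O\subseteq S$ and $d_i\le3$ for all $i\in O$. As $Z_S=I$, the set $O$ has at least two elements. For $j\in O$, Lemma~\ref{lem:match} applied to $\RR^{2n}$ with $T=[r]\setminus\{j\}$, together with the same dimension bound, gives $n\ge B_j=A-4$. This is (b).
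\end{proof}

\section{Conclusion}

The local and global problems have very different answers. An open piece of $\Sph^d$ fits in a Grassmannian of $\FF^{d+1}$. The whole sphere needs $\FF^{2a_\FF(d)}$, whose dimension grows like $2^{d/2}$, and in $\Gr(k,\FF^n)$ these global costs add exactly over the factors of a product. Locally, sharing room helps only through the two pair maps $\mu$ and $\nu$. The involution model makes the difference visible, because the antipodal map of each factor becomes multiplication by a single matrix.

\subsection*{Future work}

We have not treated circle factors, exceptional ambient spaces, or the local problem outside Grassmannians. We have also left the radii free. Theorem~\ref{thm:tree} lists the possible radii in one extremal case, and a description for general $\MM$, $k$, and $n$ would refine all of our criteria.

\begin{thebibliography}{99}

\bibitem{CN} B.-Y. Chen and T. Nagano. Totally geodesic submanifolds of symmetric spaces, I and II. \emph{Duke Math. J.}, 44:745--755, 1977, and 45:405--425, 1978.

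\bibitem{Helgason} S. Helgason. \emph{Differential Geometry, Lie Groups, and Symmetric Spaces}. American Mathematical Society, 2001.

\bibitem{KT} K. Kannaka and K. Tojo. Hurwitz--Radon numbers and proper actions of semisimple Lie groups. arXiv:2602.04544, 2026.

\bibitem{Karp} R. M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem{Klein} S. Klein. Totally geodesic submanifolds in Riemannian symmetric spaces. arXiv:0810.4413, 2008.

\bibitem{LLY} Z. Lai, L.-H. Lim, and K. Ye. Simple matrix expressions for the curvatures of Grassmannian. arXiv:2406.11821, 2024.

\bibitem{LM} H. B. Lawson and M.-L. Michelsohn. \emph{Spin Geometry}. Princeton University Press, 1989.

\bibitem{Milnor} J. Milnor. \emph{Morse Theory}. Princeton University Press, 1963.

\bibitem{NS} T. Nagano and M. Sumi. The spheres in symmetric spaces. \emph{Hokkaido Math. J.}, 20:331--352, 1991.

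\bibitem{Nagatomo} Y. Nagatomo. Totally geodesic immersions into Grassmannians (Harmonic maps into Grassmann manifolds II). \emph{J. Math. Soc. Japan}, \url{https://www.mathsoc.jp/publication/JMSJ/pdf/JMSJ8454.pdf}.

\bibitem{Wang} Q.-M. Wang. On totally geodesic spheres in Grassmannians and $\Or(n)$. \emph{Proc. Amer. Math. Soc.}, 108:811--815, 1990.

\bibitem{Wolf} J. A. Wolf. Geodesic spheres in Grassmann manifolds. \emph{Illinois J. Math.}, 7:425--446, 1963.

\bibitem{Wong} Y.-C. Wong. Isoclinic $n$-planes in Euclidean $2n$-space, Clifford parallels in elliptic $(2n-1)$-space, and the Hurwitz matrix equations. \emph{Mem. Amer. Math. Soc.}, 41, 1961.

\end{thebibliography}

\end{document}
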